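# A Genetic Algorithm with Probabilistic Tournaments Solves Deceptive Monotone Games up to the Black-Box Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A coevolutionary algorithm learns only from the games that its own individuals play, so it can be defeated by a game which misreports a small set of outcomes. Benford and Lehre showed that an estimation of distribution algorithm withstands such deception when skill is measured by OneMax. They asked what happens for other notions of skill, and for algorithms that store an ordinary population.

We consider all monotone symmetric zero-sum games on bitstrings of length $n$, in which correcting a bit preserves wins and turns draws into wins. Such games may be intransitive. For a constant $\alpha\in(0,1/2)$, an adversary may alter up to $m$ outcomes of each strategy, provided that both players have at least $\alpha n$ incorrect bits. Let $\delta>0$ be any small constant. We prove that if $m\leqslant 2^{(2\alpha-\delta)n}$, then a genetic algorithm with uniform crossover, no mutation, and a sufficiently large polynomial population finds the Nash equilibrium in polynomial time with high probability. Selection is by binary tournaments which pick the winner with any constant probability strictly between $1/2$ and $1$. Conversely, if $m\geqslant 2^{(2\alpha+\delta)n}$, then every black-box algorithm needs exponential time on some game in the class.

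Two-parent crossover therefore supplies all of the diversity that can be exploited on this class, up to the precision $\delta$ in the exponent.

## KEYWORDS

runtime analysis, coevolution, crossover, diversity, black-box complexity

## 1 INTRODUCTION

In many games, stronger players tend to beat weaker ones, while results between comparable players are erratic or cyclic [10]. This is a hazard for coevolution. A population whose members have become too alike may see only the erratic part of the game, and lose all guidance. It is widely expected that diversity is the remedy, but it is less clear what kind of diversity is needed, and whether a simple algorithm can keep it while under selection.

Benford and Lehre [3] made the problem precise with *deceptive OneMax games*. In these, the string closer to a hidden optimum wins, except that each string has up to $m$ exceptional opponents. Exceptions occur only between strings at distance at least $\alpha n$ from the optimum. They proved that a coevolutionary univariate marginal distribution algorithm (UMDA) solves these games in time $O(n(\log n)^2)$ when $m=(1-\alpha+\delta)^{-n}$, whereas a broad class of single-individual algorithms needs superpolynomial time. They closed with two questions. How far can the class be taken beyond OneMax? And what diversity suffices for algorithms that keep a population rather than a probabilistic model? Later runtime results for coevolution concern other games, such as impartial combinatorial games [4, 5] and Diagonal [16].

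The second question is difficult because UMDA is diverse by construction: it samples all bits independently. In an explicit population, selection creates correlations which crossover removes only in part. Moreover, the exceptions can be placed anywhere, so large Hamming distances between individuals are not enough. One must show that the population does not concentrate on any set of $m$ poor strings.

Earlier tools do not give such control. Finite populations approach the infinite population model as their size grows [20] (see [6] for continuous spaces), but simulating general systems of this kind is PSPACE-complete [1]. Without selection, Rabani, Rabinovich and Sinclair [21] showed that polynomial populations can simulate crossover. Livnat et al. [19] proved rapid progress under selection for monotone Boolean functions, but assumed that every generation is a product distribution. In runtime analysis, monotone functions are known to be hard for some mutation-based populations [18], and crossover is known to help on particular hard instances [17]. Its benefit can depend closely on the diversity available [9].

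Our contribution addresses both questions of [3]. We replace OneMax by an arbitrary *monotone game*, which need not agree with any ranking of the strategies. We analyse a generational genetic algorithm (GA) with probabilistic binary tournaments and uniform crossover, and no mutation, archive, or diversity mechanism. For constants $\alpha\in(0,1/2)$ and small $\delta>0$, we prove the following.

- With a sufficiently large polynomial population, the GA solves every monotone game with $m\leqslant 2^{(2\alpha-\delta)n}$ exceptions per strategy in polynomial time, with high probability. This range is exponentially larger than the one in [3].
- With $m\geqslant2^{(2\alpha+\delta)n}$, no black-box algorithm solves every game in the class in subexponential time.

The proof identifies the relevant kind of diversity. The population behaves like a sample from a distribution under which correcting a bit never makes a string less likely. Distributions of this kind cannot concentrate on a small set of poor strings.

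There are two restrictions. The tournament must pick the winner with a constant probability strictly between $1/2$ and $1$. Also, our polynomials have large degree, so we do not improve on the speed of UMDA for the games covered by [3].

Sections 1.1 to 1.4 introduce the notation, the games, and some preliminary results. Section 2 proves the upper bound and Section 3 the lower bound. Proofs of the lemmas are given in Appendix A.

### 1.1 Notation

Let $\mathcal X_n=\{0,1\}^n$ and $[n]=\{1,\dots,n\}$. We write $|x|$ for the number of 1-bits of $x$, and $d_H$ for Hamming distance. Logarithms have base 2. The set of probability distributions on $\mathcal X_n$ is $\mathcal P(\mathcal X_n)$, and a population is identified with its empirical distribution.

For a signed measure $\nu$ and a function $h$ on a finite set, let $\|\nu\|=\sum_x|\nu(x)|$ and $\nu(h)=\sum_x\nu(x)h(x)$, and let $\nu_+$ be the positive part of $\nu$. Measures are row vectors and functions are column vectors.

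When a position $i$ is fixed, we write a string as $x=(b,a)$, where $a=x_i$ and the *background* $b$ consists of the other bits. We set $\partial_ih(x)=h(b,1)-h(b,0)$.

### 1.2 Symmetric zero-sum games

A *game* is a function $g:\mathcal X_n\times\mathcal X_n\to\{-1,0,1\}$ with $g(x,y)=-g(y,x)$. The three values stand for a loss, a draw, and a win for $x$. Each game below has a strategy $x^*$ that beats all others, and so $x^*$ is its unique Nash equilibrium. As in [3], if an algorithm $\mathcal A$ makes $q$ queries of $g$ per generation and has populations $P_0,P_1,\dots$, then its *runtime* is

$$T(\mathcal A,g)=q\cdot\min\{t:x^*\in P_t\}.$$

### 1.3 Deceptive monotone games

Given $x^*\in\mathcal X_n$, a bit of $x$ is *incorrect* if it differs from the corresponding bit of $x^*$. An *upgrade* of $x$ is a string obtained by correcting one or more incorrect bits. A set is *upward closed* if it contains all upgrades of its members.

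**Definition 1.1.** *A game $f$ is* monotone *with optimum $x^*$ if $f(x,y)\geqslant0$ implies $f(x',y)=1$ for every upgrade $x'$ of $x$.*

In particular, $f(x,y)$ never decreases when $x$ is upgraded. Since $f(x,x)=0$, the optimum beats every other strategy.

For a first example, let $\varphi$ be any function that strictly increases under upgrades. Any game in which a strictly larger value of $\varphi$ wins is monotone, however ties are decided. The choice $\varphi(x)=n-d_H(x,x^*)$ gives the class $\mathcal F_n$ of [3].

For an intransitive example, take three such functions and let

$$f(x,y)=\operatorname{sign}\sum_{j=1}^3\operatorname{sign}(\varphi_j(x)-\varphi_j(y)).$$

This is monotone, because a sum of three signs can vanish only if one of them does. If $\varphi_j$ ranks strings primarily by their correct bits in the $j^{\text{th}}$ of three disjoint blocks, then strings with block counts $(2,1,0)$, $(0,2,1)$ and $(1,0,2)$ form a cycle.

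We now add deception. Given games $g$ and $f$, write $E_x=\{y:g(x,y)\neq f(x,y)\}$ for the set of *exceptions* of $x$.

**Definition 1.2.** *Let $\mathcal M_n(\alpha,m)$ be the set of games $g$ for which there is a monotone game $f$, with optimum $x^*$, such that*

- **A1** *$g(x,y)=f(x,y)$ whenever $x$ or $y$ has fewer than $\alpha n$ incorrect bits, and*
- **A2** *$|E_x|\leqslant m$ for every $x\in\mathcal X_n$.*

These two conditions are taken from [3], whose class $\mathcal G_n(\alpha,m)$ is the special case $f\in\mathcal F_n$. Our upper bound holds under a weaker condition, which limits the density of exceptions rather than their number.

**Definition 1.3.** *For $\varepsilon<1$, let $\mathcal S_n(\varepsilon)$ be the set of games $g$ for which there is a monotone game $f$ such that $|E_x\cap U|\leqslant\varepsilon|U|$ for every $x\in\mathcal X_n$ and every upward closed set $U$.*

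Taking $U=\{x^*\}$ shows that the optimum of $f$ still beats every other strategy in $g$. The next lemma, proven in Appendix A.1, is the source of the exponent $2\alpha$.

**Lemma 1.4.** *For all $\alpha\in(0,1/2)$ and $\delta>0$ there is a constant $c>0$ such that $\mathcal M_n(\alpha,2^{(2\alpha-\delta)n})\subseteq\mathcal S_n(2^{-cn})$ for every $n$.*

Definition 1.3 permits far more exceptions if they are spread out. Suppose that **A1** holds and that, for a constant $j$, the members of each $E_x$ have pairwise distances greater than $2j$. Each member of $E_x\cap U$ has at least $\binom{\lceil\alpha n\rceil}{j}$ upgrades at distance $j$. These all lie in $U$, and no two members share one. Hence $g\in\mathcal S_n(O(n^{-j}))$, although $E_x$ may contain $2^n/\mathrm{poly}(n)$ strings.

### 1.4 Preliminary results

We quote the Efron–Stein inequality [7, Theorem 3.1] and Hoeffding's inequality [14].

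**Theorem 1.5.** *Let $F$ be a real function of independent, finitely valued random variables $X_1,\dots,X_k$. Then $\operatorname{Var}F\leqslant\sum_{j}\mathbb E[\operatorname{Var}_jF]$, where $\operatorname{Var}_j$ is the variance over $X_j$ with the other variables fixed.*

**Theorem 1.6.** *If $X\sim\mathrm{Bin}(k,1/2)$ and $t>0$, then $\mathbb P(X\leqslant k/2-t)\leqslant e^{-2t^2/k}$.*

For $Q\in\mathcal P(\mathcal X_n)$ and a position $i$, define the *defect*

$$D_i(Q)=\sum_b\big(Q(b,0)-Q(b,1)\big)_+ .$$

We call $Q$ *increasing* if all its defects are zero. The following is a version of the sorting argument from monotonicity testing [13]. A proof is included in Appendix A.2.

**Lemma 1.7.** *For every $Q\in\mathcal P(\mathcal X_n)$ there is an increasing $M\in\mathcal P(\mathcal X_n)$ with $\|(Q-M)_+\|\leqslant\sum_{i\in[n]}D_i(Q)$.*

## 2 AN UPPER BOUND FOR THE RUNTIME OF A GENETIC ALGORITHM ON DECEPTIVE MONOTONE GAMES

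Algorithm 1 creates each offspring by uniform crossover of two tournament winners. The parameter $s$ is the selection strength: the winner of a game is selected with probability $(1+s)/2$. On transitive games this is the classical probabilistic tournament, which corresponds to linear ranking [12]. All random choices are independent, and each generation uses $2\mu$ queries.

---

**Algorithm 1** Coevolutionary GA with probabilistic binary tournaments

**Require:** Game $g$, population size $\mu\in\mathbb N$, selection strength $s$.

1. Sample $P_0(1),\dots,P_0(\mu)$ uniformly from $\mathcal X_n$.
2. **for** $t=0,1,2,\dots$ and each $j\in[\mu]$ **do**
3. &emsp; **for** $k\in\{1,2\}$ **do**
4. &emsp;&emsp; Sample $x$ and $y$ uniformly from $P_t$, with replacement.
5. &emsp;&emsp; Set $u_k=x$ with probability $(1+s\,g(x,y))/2$, and $u_k=y$ otherwise.
6. &emsp; Form $P_{t+1}(j)$ by copying each bit from $u_1$ or $u_2$, with probability $1/2$ each.

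---

We now state our main result.

**Theorem 2.1.** *Let $\mathcal A$ be Algorithm 1 with a constant $s\in(0,1)$, let $K\geqslant1$, and set*

$$\kappa=\frac{\log\big((1+s)/(1-s)\big)}{\log\big(2/(1+s)\big)}.$$

*There is a constant $C=C(s,K)$ such that, if $n\geqslant C$ and $\mu\geqslant n^C$, then for every $g\in\mathcal S_n(n^{-C})$,*

$$\mathbb P\big[T(\mathcal A,g)>C\mu\,n^{1+4\kappa+2\kappa^2}\big]\leqslant n^{-K}.$$

Combining this with Lemma 1.4 gives the result announced in the introduction.

**Corollary 2.2.** *Let $\alpha\in(0,1/2)$ and $\delta>0$ be constants. If $\mu\geqslant n^C$ and $n$ is sufficiently large, then the bound of Theorem 2.1 holds for every $g\in\mathcal M_n(\alpha,2^{(2\alpha-\delta)n})$.*

The algorithm needs no knowledge of $\alpha$ or $\delta$. The exponent of the number of generations tends to $1$ as $s\to0$.

The corollary covers every game treated by the upper bound of [3]. Indeed, $4^{-\alpha}\leqslant1-\alpha$ on $[0,1/2]$ by convexity, and so

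$$(1-\alpha+\delta)^{-n}\leqslant2^{(2\alpha-\log(1+\delta))n}.$$

The proof has three ingredients. Section 2.1 reduces the GA to its infinite population model, perturbed slightly in every generation. Section 2.2 shows that these perturbations cannot build up into a large defect. Section 2.3 shows that selection continues to make progress until the optimum is common.

### 2.1 Dynamics of a finite population

Given $P\in\mathcal P(\mathcal X_n)$, let

$$w_P(x)=1+s\sum_yP(y)g(x,y)\in[1-s,1+s].$$

A tournament between two independent samples from $P$ returns $x$ with probability $\mathrm{Sel}_g(P)(x):=P(x)w_P(x)$. Let $\mathrm{Cr}(Q)$ be the distribution of the uniform crossover of two independent samples from $Q$, and set

$$\Phi_g(P)=\mathrm{Cr}(\mathrm{Sel}_g(P)).$$

Given $P_t$, the population $P_{t+1}$ consists of $\mu$ independent samples from $\Phi_g(P_t)$.

An offspring depends on four contestants and two games. Coupling these gives, for all games $f,g$ and distributions $P,P'$,

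$$\|\Phi_g(P)-\Phi_g(P')\|\leqslant4\|P-P'\|,\tag{1}$$

$$\|\Phi_g(P)-\Phi_f(P)\|\leqslant4\,\mathbb P_{x,y\sim P}\big(g(x,y)\neq f(x,y)\big).\tag{2}$$

A polynomial sample from a widely spread distribution is far from that distribution in the norm $\|\cdot\|$. However, the difference almost vanishes after logarithmically many applications of $\Phi_g$. We therefore study the prediction for generation $t$ that can be made $L$ generations earlier. The next lemma, proven in Appendix A.3, holds for every game.

**Lemma 2.3.** *Let $g$ be any game, $s\in[0,1]$ and $\eta\in(0,1)$. Set $L=\lceil\log(2n^3/\eta)\rceil$, and suppose that $\sqrt\mu\geqslant2(L+5)8^L/\eta$. Let $Q_0$ be the uniform distribution, and define*

$$Q_t=\begin{cases}\Phi_g^t(Q_0)&\text{if }t<L,\\ \Phi_g^L(P_{t-L})&\text{if }t\geqslant L.\end{cases}$$

*The following properties then hold.*

- **B1** *$\mathbb E\|Q_{t+1}-\Phi_g(Q_t)\|\leqslant\eta$ for every $t\geqslant0$.*
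- **B2** *$\mathbb E|P_t(A)-Q_t(A)|\leqslant\eta$ for every $t\geqslant L$ and every fixed $A\subseteq\mathcal X_n$.*

The required population size is polynomial in $n/\eta$. Note that **B1** controls all subsets of $\mathcal X_n$ at once. This lets us treat $(Q_t)$ as a deterministic sequence from here on.

### 2.2 Dynamics of a single bit

Call $Q_0,\dots,Q_\tau\in\mathcal P(\mathcal X_n)$ a *$\zeta$-pseudo-orbit for $g$* if $Q_0$ is uniform and $\|Q_{t+1}-\Phi_g(Q_t)\|\leqslant\zeta$ for all $t<\tau$.

For the rest of Section 2, fix $s\in(0,1)$ and set

$$\rho=\frac{1+s}2<1,\qquad\gamma=\frac{1+s}{1-s}=\rho^{-\kappa}.$$

Let $\ell_1$ and then $\ell_2$ be the least integers satisfying

$$n\rho^{\ell_1}\leqslant\frac14,\qquad n^2\rho^{\ell_2}\leqslant\frac1{64\Lambda_1},\qquad\text{where }\Lambda_j=\gamma^{\ell_j}.\tag{3}$$

Thus $\ell_1,\ell_2=O(\log n)$, $\Lambda_1=O(n^\kappa)$ and $\Lambda_2=O(n^{2\kappa+\kappa^2})$.

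For a monotone game $f$ with optimum $1^n$, the benefit of correcting position $i$ is measured by

$$I_i(Q)=\mathbb E_{x,y\sim Q}\big[\mathbb 1(x_i=0)\,\partial_if(\cdot,y)(x)\big]\geqslant0.$$

We write $I(Q)=\sum_{i\in[n]}I_i(Q)$.

The exact map $\Phi_f$ preserves increasing distributions. The danger is that a small perturbation is amplified, because an incorrect bit is carried to high frequency by a good background. We show that crossover prevents this: the expected number of descendants of a bit depends on its background by at most a polynomial factor, however far ahead we look. The proof is in Appendix A.4.

**Lemma 2.4.** *Let $f$ be monotone with optimum $1^n$, and let $Q_0,\dots,Q_\tau$ be a $\zeta$-pseudo-orbit for $f$ with $\tau\zeta\leqslant1/(64\Lambda_1)$. The following properties then hold for every $i\in[n]$.*

- **C1** *$D_i(Q_t)\leqslant8\Lambda_1\tau\zeta$ for every $t\leqslant\tau$.*
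- **C2** *$\sum_{t<\tau}I_i(Q_t)\leqslant16\Lambda_2/s$.*

### 2.3 Dynamics of self-play

By **C2**, the quantity $I(Q_t)$ is small in most generations of a long run. The next lemma shows that this happens only when the optimum is common. Deriving progress from a Poincaré inequality follows Livnat et al. [19], who worked with product distributions. Here we must prove such an inequality for the correlated distributions that the GA produces. The proof is in Appendix A.5.

**Lemma 2.5.** *Let $f$ be monotone with optimum $1^n$, let $P\in\mathcal P(\mathcal X_n)$ be arbitrary, and let $Q=\Phi_f^\ell(P)$. Then*

$$1-Q(1^n)\leqslant5\gamma^\ell I(Q)+2n^2\rho^\ell.$$

### 2.4 Proof of Theorem 2.1

*Proof of Theorem 2.1.* Let $f$ be the monotone game given by Definition 1.3. The algorithm treats the two values of each bit symmetrically, so we may assume that $x^*=1^n$. Set

$$\tau=2\left\lceil\frac{320\,n\Lambda_2^2}{s}\right\rceil,\qquad\eta=\min\left\{\frac1{2048\,n^2\Lambda_1^2\tau^2},\ \frac1{400\,n\Lambda_24^{\ell_2}}\right\},\qquad\eta'=\frac{\eta\,n^{-K}}{3\tau}.\tag{4}$$

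Then $\tau=O(n^{1+4\kappa+2\kappa^2})$, and $1/\eta'$ is bounded by a polynomial in $n$. Let $L$ and $(Q_t)$ be as in Lemma 2.3, applied to $g$ with $\eta'$ in place of $\eta$. Choose $C$ so large that, for $n\geqslant C$, any $\mu\geqslant n^C$ satisfies the hypothesis of that lemma, and also

$$n^{-C}\leqslant\eta/16,\qquad\max\{L,\ell_2\}\leqslant\tau/2,\qquad2\tau\leqslant Cn^{1+4\kappa+2\kappa^2}.$$

Let $\mathcal E$ be the event that $Q_0,\dots,Q_\tau$ is an $\eta$-pseudo-orbit for $g$, and that $|P_t(1^n)-Q_t(1^n)|<1/2$ whenever $L\leqslant t<\tau$. By **B1**, **B2** and Markov's inequality,

$$\mathbb P(\mathcal E\text{ fails})\leqslant\tau(\eta'/\eta+2\eta')\leqslant n^{-K}.$$

Assume from now on that $\mathcal E$ holds. By (4) we have $2\eta\tau\leqslant1/(64\Lambda_1)$, so Lemma 2.4 applies to any $2\eta$-pseudo-orbit for $f$ with at most $\tau$ steps.

**Claim 2.6.** *$Q_0,\dots,Q_\tau$ is a $2\eta$-pseudo-orbit for $f$.*

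*Proof of Claim 2.6.* Suppose inductively that $Q_0,\dots,Q_t$ is one, where $t<\tau$. By **C1** and Lemma 1.7, there is an increasing distribution $M$ such that $Q_t=Q'+Q''$, where

$$0\leqslant Q'\leqslant M,\qquad Q''\geqslant0,\qquad\|Q''\|\leqslant16n\Lambda_1\tau\eta.$$

By (4), $\|Q''\|^2\leqslant\eta/8$.

Each set $U_r=\{y:M(y)>r\}$ is upward closed. Hence, for every $x$,

$$M(E_x)=\int_0^\infty|E_x\cap U_r|\,dr\leqslant n^{-C}\int_0^\infty|U_r|\,dr=n^{-C}\leqslant\eta/16.$$

The set $E=\{(x,y):g(x,y)\neq f(x,y)\}$ is symmetric, because $f$ and $g$ are both antisymmetric. Therefore

$$(Q_t\otimes Q_t)(E)\leqslant(Q_t\otimes M)(E)+(M\otimes Q_t)(E)+\|Q''\|^2\leqslant\eta/4.$$

By (2), $\|\Phi_g(Q_t)-\Phi_f(Q_t)\|\leqslant\eta$. It follows that $\|Q_{t+1}-\Phi_f(Q_t)\|\leqslant2\eta$, which completes the induction. ⊡

The square on $\|Q''\|$ is essential in this argument. A defect exposes the population to deception, which can create a further defect. This feedback is only of second order, since it requires both contestants to come from $Q''$.

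**Claim 2.7.** *There is some $t$ with $\tau/2\leqslant t<\tau$ and $Q_t(1^n)\geqslant1/2$.*

*Proof of Claim 2.7.* For $\tau/2\leqslant t<\tau$, let $\tilde Q=\Phi_f^{\ell_2}(Q_{t-\ell_2})$. By Claim 2.6 and (1),

$$\|Q_t-\tilde Q\|\leqslant2\eta\cdot4^{\ell_2}.$$

Since $I(Q)$ is the mean under $Q\otimes Q$ of a function with values in $[0,2n]$, we have $|I(Q_t)-I(\tilde Q)|\leqslant4n\|Q_t-\tilde Q\|$. Applying Lemma 2.5 to $\tilde Q$, and then using (3) and (4), gives

$$1-Q_t(1^n)\leqslant5\Lambda_2I(Q_t)+\frac1{32}+(1+20n\Lambda_2)\cdot2\eta\cdot4^{\ell_2}\leqslant5\Lambda_2I(Q_t)+\frac14.$$

If the claim fails, then $I(Q_t)>1/(20\Lambda_2)$ for all $\tau/2$ of these values of $t$. But then

$$\sum_{t<\tau}I(Q_t)>\frac{\tau}{40\Lambda_2}\geqslant\frac{16n\Lambda_2}s,$$

which contradicts **C2** summed over $i\in[n]$. ⊡

For the value of $t$ in Claim 2.7, the event $\mathcal E$ gives $P_t(1^n)>0$. Hence $T(\mathcal A,g)\leqslant2\mu\tau$, as required. □

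## 3 A LOWER BOUND FOR THE RUNTIME OF BLACK-BOX ALGORITHMS ON DECEPTIVE MONOTONE GAMES

We now show that the exponent $2\alpha$ in Corollary 2.2 cannot be improved by any algorithm. There is no restriction on memory, variation operators, or selection. The hard instances are built from a linear skill function. In them, deception hides one block of bits completely, and this block is just too long to be guessed approximately.

**Theorem 3.1.** *Let $\alpha\in(0,1/2)$, $\delta\in(0,1-2\alpha]$ and $n\geqslant2/\delta$. Let $\mathcal A$ be any randomised algorithm that makes at most $N$ queries and then outputs a string. Then there is a game $g\in\mathcal M_n(\alpha,2^{(2\alpha+\delta)n})$ such that, with probability at least $1-(2N+1)e^{-\delta^2n/8}$, every string that $\mathcal A$ queries or outputs has at least $\alpha n$ incorrect bits.*

*Proof.* Let $k=\lfloor(2\alpha+\delta)n\rfloor$. Write each string as $x=(x',x'')$, where $x''$ consists of the last $k$ bits, and let $\mathrm{val}(x')$ be the integer with binary digits $x'$. Given $z\in\{0,1\}^k$, set $x^*=(1^{n-k},z)$ and

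$$\varphi_z(x)=(k+1)\,\mathrm{val}(x')-d_H(x'',z),\qquad f_z(x,y)=\operatorname{sign}(\varphi_z(x)-\varphi_z(y)).$$

Then $f_z$ is monotone with optimum $x^*$. Let $B_z$ be the set of strings with fewer than $\alpha n$ incorrect bits, and define

$$g_z(x,y)=\begin{cases}0&\text{if }x'=y'\text{ and }x,y\notin B_z,\\ f_z(x,y)&\text{otherwise.}\end{cases}$$

Each strategy has at most $2^k$ exceptions, so $g_z\in\mathcal M_n(\alpha,2^{(2\alpha+\delta)n})$.

If $x,y\notin B_z$, then $g_z(x,y)$ equals $g_0(x,y):=\operatorname{sign}(\mathrm{val}(x')-\mathrm{val}(y'))$, which does not depend on $z$. Choose $z$ uniformly at random, and run $\mathcal A$ on $g_0$ and on $g_z$ with the same random choices. The two runs agree up to and including the first time that a string in $B_z$ is queried or output.

The run on $g_0$ produces at most $2N+1$ strings, all independent of $z$. Since $k/2\geqslant\alpha n+\delta n/4$ and $k\leqslant n$, Theorem 1.6 shows that each of them lies in $B_z$ with probability at most

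$$\mathbb P(\mathrm{Bin}(k,1/2)<\alpha n)\leqslant e^{-\delta^2n/8}.$$

A union bound gives the stated probability on average over $z$, and hence for at least one $z$. □

## 4 CONCLUDING REMARKS

For constant $\alpha$, the deception that can be overcome on monotone games has a sharp threshold at $m=2^{2\alpha n}$, up to the precision $\delta$ in the exponent. A GA with probabilistic tournaments and a large polynomial population reaches this threshold. It needs neither a probabilistic model nor a transitive notion of skill. What it keeps is the property of being close to an increasing distribution. Selection on a monotone game respects this property, and crossover stops sampling errors from destroying it.

Several questions remain.

- Our proof does not cover deterministic tournaments ($s=1$). Lemma 2.3 still applies, but Lemmas 2.4 and 2.5 need the weights $w_P$ to be bounded away from both $0$ and $2$.
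- The population size in Theorem 2.1 is unlikely to be close to the smallest that works.
- Theorem 3.1 concerns the whole monotone class, and does not locate the threshold for OneMax alone.
- We have shown that crossover is sufficient, but not that it is necessary. In particular, we do not decide the conjecture of [3] on mutation-only populations.

## A DEFERRED PROOFS

### A.1 Proof of Lemma 1.4

*Proof of Lemma 1.4.* Assume that $x^*=1^n$. For $r>0$, let $\theta=2^{1+r}-1$. We first show that every upward closed $U\subseteq\mathcal X_n$ satisfies

$$\sum_{y\in U}\theta^{\,n-|y|}\leqslant|U|^{1+r}.\tag{5}$$

This is trivial if $n=0$ or $U$ is empty. Otherwise, split $U$ according to the last bit into upward closed sets $U_0\subseteq U_1\subseteq\mathcal X_{n-1}$, and let $q=|U_0|/|U|\leqslant1/2$. By induction, the left side of (5) is at most

$$\big(\theta q^{1+r}+(1-q)^{1+r}\big)\,|U|^{1+r}.$$

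The bracket is convex in $q$, and equals $1$ at both $q=0$ and $q=1/2$. This proves (5).

Since $(\log\theta)/r\to2$ as $r\to0$, we can fix $r=r(\alpha,\delta)>0$ with $\alpha\log\theta\geqslant(2\alpha-\delta/2)r$. Let $U$ be non-empty and upward closed, and let $k=|E_x\cap U|$. By **A1** and (5), $k\theta^{\alpha n}\leqslant|U|^{1+r}$. By **A2**, $k\leqslant2^{(2\alpha-\delta)n}$. Therefore

$$\big(k/|U|\big)^{1+r}\leqslant k^r\theta^{-\alpha n}\leqslant2^{-\delta rn/2},$$

and the lemma holds with $c=\delta r/(2+2r)$. □

### A.2 Proof of Lemma 1.7

*Proof of Lemma 1.7.* To *sort* a distribution $Q$ in position $i$, swap $Q(b,0)$ and $Q(b,1)$ whenever the former is larger. This moves $Q$ by $2D_i(Q)$ in norm, and makes the $i^{\text{th}}$ defect zero.

Sorting does not increase the defect in any other position $j$. To see this, fix all bits other than $i$ and $j$. Let $u_0,u_1$ be the probabilities of the two strings with $x_j=0$, and $v_0,v_1$ those of the two strings with $x_j=1$, each indexed by $x_i$. We need

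$$(\min u-\min v)_++(\max u-\max v)_+\leqslant(u_0-v_0)_++(u_1-v_1)_+.$$

This is an equality if the two pairs are ordered in the same way. Otherwise, the two differences on the left lie between the two on the right and have the same sum, so the inequality follows from the convexity of $t\mapsto t_+$.

Sorting in positions $1,\dots,n$ in turn therefore gives an increasing distribution $M$ with $\|Q-M\|\leqslant2\sum_iD_i(Q)$. Finally, $\|(Q-M)_+\|=\frac12\|Q-M\|$. □

### A.3 Proof of Lemma 2.3

Write $\Phi=\Phi_g$. We first bound the effect of a single round of sampling. Representing an individual by its tree of ancestors is as in [21], and the division of the sample into groups is a device of Hoeffding [14].

**Lemma A.1.** *Let $L\geqslant0$ and $\mu\geqslant4^L$. Let $\hat Q$ be the empirical distribution of $\mu$ independent samples from $Q\in\mathcal P(\mathcal X_n)$. Then, for every fixed $A\subseteq\mathcal X_n$,*

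$$\mathbb E\big|\Phi^L(\hat Q)(A)-\Phi^L(Q)(A)\big|\leqslant2\cdot8^L/\sqrt\mu,\tag{6}$$

$$\mathbb E\big\|\Phi^L(\hat Q)-\Phi^L(Q)\big\|\leqslant n^32^{-L}+(L+5)\,8^L/\sqrt\mu.\tag{7}$$

*Proof.* Consider a complete 4-ary tree of depth $L$, with $N=4^L$ leaves carrying independent random strings. Each inner node forms its string from those of its four children by two tournaments and one crossover. For this it has its own crossover mask, and two uniform variables in $[0,1]$ which serve as coins for the tournaments.

Let $\Psi(\nu_1,\dots,\nu_N)$ be the distribution of the root when leaf $v$ has distribution $\nu_v$. Then $\Psi$ is multilinear, and $\Phi^L(\nu)=\Psi(\nu,\dots,\nu)$.

*Decoupling the leaves.* Let $k=\lfloor\mu/N\rfloor\geqslant\mu/(2N)$. Choose $N$ disjoint groups of $k$ sample indices uniformly at random, and let $\hat Q_v$ be the empirical distribution of group $v$.

Averaged over the choice of groups, $\Psi(\hat Q_1,\dots,\hat Q_N)$ is the distribution of the root when the leaves receive uniformly random distinct indices. In $\Phi^L(\hat Q)$ they receive independent indices, and these are distinct except with probability at most $N^2/(2\mu)$. The two distributions therefore differ in norm by at most $N^2/\mu\leqslant8^L/\sqrt\mu$.

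By the triangle inequality, it remains to bound the error for a fixed choice of groups. In that case $\hat Q_1,\dots,\hat Q_N$ are independent, and

$$\Psi(\hat Q_1,\dots,\hat Q_N)-\Phi^L(Q)=\sum_{v=1}^N\Psi(\hat Q_1,\dots,\hat Q_{v-1},\hat Q_v-Q,Q,\dots,Q).\tag{8}$$

Fix $v$ and condition on $\hat Q_1,\dots,\hat Q_{v-1}$. Let $\psi_x$ be the distribution of the root when leaf $v$ carries $x$ and the other leaves are distributed as in term $v$ of (8). That term is the average of $k$ independent copies of $\psi_x$, with $x\sim Q$, minus their mean.

An average of $k$ independent copies of a variable in $[0,r]$ has mean absolute deviation at most $r/(2\sqrt k)$. We apply this to $\psi_x(A)\in[0,1]$. Since $N/(2\sqrt k)\leqslant8^L/\sqrt\mu$, summing over $v$ proves (6).

*The influence of one leaf.* Let $v=v_0,v_1,\dots,v_L$ be the path from leaf $v$ to the root. Say that a position is *routed to $v$* if, for every $j\in[L]$, the mask at $v_j$ copies that position from the tournament involving $v_{j-1}$. Each position is routed to $v$ with probability $2^{-L}$, independently of the others. So the event $B$ that three or more positions are routed to $v$ has probability at most $\binom n38^{-L}$.

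Write $\psi_x=\psi_x'+\psi_x''$, where $\psi''_x$ is the part of the distribution on which $B$ occurs. The measures $\psi_x''$ contribute at most $2\binom n38^{-L}$ to the norm of term $v$.

Now fix an outcome $\omega$ of all masks, coins and other leaves, such that $B$ does not occur. We claim that, as $x$ varies, the root stays in a set $Y(\omega)$ of at most $L+4$ strings. There are two cases.

- Some node of the path is not selected in its tournament. Let $j$ be the largest index for which $v_{j-1}$ is not selected at $v_j$. Then the string at $v_j$, and so also the root, is determined by $\omega$ and $j$. This gives at most $L$ strings.
- Every node of the path is selected. Then the root is determined by $\omega$ and the bits of $x$ in the at most two positions routed to $v$. This gives at most four strings.

It follows that, for all $x$ and $y$,

$$\psi'_x(y)\leqslant r(y):=\mathbb P\big(B\text{ does not occur and }y\in Y(\omega)\big),\qquad\text{where }\sum_yr(y)\leqslant L+4.$$

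Applying the deviation bound separately for each $y$, the measures $\psi'_x$ contribute at most $(L+4)/(2\sqrt k)$ to the expected norm of term $v$. The expected norm of (8) is thus at most

$$2N\binom n38^{-L}+\frac{N(L+4)}{2\sqrt k}\leqslant n^32^{-L}+\frac{(L+4)8^L}{\sqrt\mu}.$$

Adding the decoupling error proves (7). □

*Proof of Lemma 2.3.* If $t+1<L$, then $Q_{t+1}=\Phi(Q_t)$. Otherwise,

$$Q_{t+1}=\Phi^L(P_{t+1-L})\qquad\text{and}\qquad\Phi(Q_t)=\Phi^L(Q),$$

where $Q=Q_0$ if $t+1=L$, and $Q=\Phi(P_{t-L})$ if $t\geqslant L$. In both cases, given the earlier populations, $P_{t+1-L}$ consists of $\mu$ independent samples from $Q$. By (7) and the choice of $L$ and $\mu$, property **B1** holds.

For $t\geqslant L$ we have

$$P_t-Q_t=\sum_{j=0}^{L-1}\Big(\Phi^j(P_{t-j})-\Phi^j\big(\Phi(P_{t-j-1})\big)\Big).$$

Applying (6) to each term gives $\mathbb E|P_t(A)-Q_t(A)|\leqslant2L\,8^L/\sqrt\mu\leqslant\eta$, which is **B2**. □

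### A.4 Proof of Lemma 2.4

The function $Z$ below is a reproductive value in the sense of population genetics (see [2]). Inequality (12) is of a type familiar from the stability theory of Feynman–Kac semigroups [11].

*Proof of Lemma 2.4.* Fix $i\in[n]$. For $a\in\{0,1\}$, define a measure on backgrounds by $Q_t^a(b)=Q_t(b,a)$. Let $w_t=w_{Q_t}$, computed in the game $f$.

Let $J_t(b,\cdot)$ be the distribution of the uniform crossover of $b$ with the background of a sample from $\mathrm{Sel}_f(Q_t)$. Define also

$$W_t(b,b')=w_t(b,1)\,J_t(b,b'),\qquad G_t(b)=Q_t^0(b)\big(w_t(b,1)-w_t(b,0)\big).$$

Because $f$ is monotone, $G_t\geqslant0$ and $\|G_t\|=s\,I_i(Q_t)$.

The two parents of an offspring are exchangeable, so we may assume that bit $i$ is inherited from the first. This gives

$$\Phi_f(Q_t)(b',a)=\sum_bQ_t^a(b)\,w_t(b,a)\,J_t(b,b').$$

Hence there are signed measures $e_t^0,e_t^1$ with $\|e_t^0\|+\|e_t^1\|\leqslant\zeta$ such that

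$$Q^1_{t+1}=Q_t^1W_t+e_t^1,\qquad Q_{t+1}^0=Q_t^0W_t-G_tJ_t+e_t^0.\tag{9}$$

Let $\Delta_t=Q_t^0-Q_t^1$, so that $D_i(Q_t)=\|(\Delta_t)_+\|$. Since $\Delta_0=0$, iterating (9) gives

$$\Delta_u=\sum_{t<u}\big(e_t^0-e_t^1-G_tJ_t\big)\,W_{t+1}\cdots W_{u-1}.\tag{10}$$

For $t\leqslant u\leqslant\tau$, define

$$Z_{t,u}=W_t\cdots W_{u-1}\mathbf 1,\qquad Z_u^*=\max_{t\leqslant u}\max_bZ_{t,u}(b),$$

where $\mathbf 1$ is the constant function and $Z_{u,u}=\mathbf 1$. We need two properties of these functions.

First, (9) gives $Q^1_{t+1}(Z_{t+1,u})=Q_t^1(Z_{t,u})+e_t^1(Z_{t+1,u})$. Summing over generations,

$$\Big|Q_t^1(Z_{t,u})-\|Q_u^1\|\Big|\leqslant\tau\zeta Z_u^*.\tag{11}$$

Second, for every $\ell\geqslant1$ and all backgrounds $b,b'$,

$$Z_{t,u}(b)\leqslant\gamma^\ell Z_{t,u}(b')+n\rho^\ell Z_u^*.\tag{12}$$

If $t+\ell>u$, this holds because $(1-s)^\ell\leqslant Z_{t,u}\leqslant(1+s)^\ell$. Otherwise, consider $\ell$ successive crossovers applied to $b$. With probability at least $1-n2^{-\ell}$, every position is overwritten by a mate at least once. This event depends only on the masks, and when it occurs the result does not depend on $b$. Hence

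$$(J_t\cdots J_{t+\ell-1})(b,\cdot)=\Pi+\Pi_b$$

for non-negative measures $\Pi$ and $\Pi_b$, where $\Pi$ does not depend on $b$ and $\|\Pi_b\|\leqslant n2^{-\ell}$. Each $W_r$ lies entrywise between $(1-s)J_r$ and $(1+s)J_r$. So, for every $b$,

$$(1-s)^\ell\,\Pi(Z_{t+\ell,u})\leqslant Z_{t,u}(b)\leqslant(1+s)^\ell\,\Pi(Z_{t+\ell,u})+n\rho^\ell Z_u^*,$$

and (12) follows.

**C1**: We prove by induction on $u\leqslant\tau$ that

$$Z_u^*\leqslant8\Lambda_1\qquad\text{and}\qquad\|(\Delta_u)_+\|\leqslant8\Lambda_1\tau\zeta.\tag{13}$$

Note that $8\Lambda_1\tau\zeta\leqslant1/8$. The second inequality in (13) therefore implies that $\|Q_u^1\|\geqslant7/16$.

The case $u=0$ is clear. Let $u\geqslant1$ and $t<u$. By the inductive hypothesis, $\|Q_t^1\|\geqslant1/4$. So by (11), some background $b'$ satisfies $Z_{t,u}(b')\leqslant4(1+\tau\zeta Z_u^*)$. Applying (12) with $\ell=\ell_1$ gives, for every $b$,

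$$Z_{t,u}(b)\leqslant4\Lambda_1(1+\tau\zeta Z_u^*)+\tfrac14Z_u^*\leqslant4\Lambda_1+\tfrac12Z_u^*.$$

The final bound is trivially valid for $t=u$ too. Taking the maximum over $t$ and $b$ yields $Z_u^*\leqslant8\Lambda_1$.

In (10), the terms involving $G_t$ are non-positive. Each remaining term has norm at most $\zeta Z_u^*$. Hence $\|(\Delta_u)_+\|\leqslant\tau\zeta Z_u^*$. This proves (13), and so **C1** holds.

**C2**: Let $t\leqslant\tau$. By (11) and (13),

$$\max_bZ_{t,\tau}(b)\geqslant Q_t^1(Z_{t,\tau})\geqslant\tfrac7{16}-\tfrac18>\tfrac14.$$

By (3) and (13), $n\rho^{\ell_2}Z_\tau^*\leqslant1/8$. Applying (12) with $\ell=\ell_2$ therefore shows that $Z_{t,\tau}(b')\geqslant1/(8\Lambda_2)$ for every $b'$.

Finally, take the total mass of both sides of (10) with $u=\tau$. This gives

$$\frac{s}{8\Lambda_2}\sum_{t<\tau}I_i(Q_t)\leqslant\sum_{t<\tau}(G_tJ_t)(Z_{t+1,\tau})\leqslant\|\Delta_\tau\|+\tau\zeta Z_\tau^*\leqslant2,$$

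and so **C2** holds. □

### A.5 Proof of Lemma 2.5

For $h:\mathcal X_n\to\mathbb R$ and $Q\in\mathcal P(\mathcal X_n)$, define

$$V_Q(h)=\sum_{i\in[n]}\mathbb E_{x\sim Q}\big[\mathbb 1(x_i=0)(\partial_ih(x))^2\big],\qquad\mathrm{Lip}(h)=\max_{i,x}|\partial_ih(x)|.$$

Say that $Q$ *satisfies $(A,B)$* if every $h$ obeys

$$\operatorname{Var}_Q(h)\leqslant A\cdot V_Q(h)+B\cdot\mathrm{Lip}(h)^2.$$

We follow these two constants through one generation. The selection step is the perturbation argument of Holley and Stroock [15]. A related contraction under crossover, for entropy, was proven by Caputo and Sinclair [8].

**Lemma A.2.** *If $Q$ satisfies $(A,B)$, then $\mathrm{Sel}_f(Q)$ satisfies $(\gamma A,(1+s)B)$, and $\mathrm{Cr}(Q)$ satisfies $((1+A)/2,\,B/2)$.*

*Proof.* Let $Q'=\mathrm{Sel}_f(Q)$, so that $(1-s)Q\leqslant Q'\leqslant(1+s)Q$. Then

$$\operatorname{Var}_{Q'}(h)\leqslant\mathbb E_{Q'}\big[(h-Q(h))^2\big]\leqslant(1+s)\operatorname{Var}_Q(h),$$

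and $V_Q(h)\leqslant V_{Q'}(h)/(1-s)$. This proves the first statement.

For the second, let $z$ be the uniform crossover of independent $x,y\sim Q$, and let $H(x,y)=\mathbb E[h(z)\mid x,y]$. Then

$$\operatorname{Var}h(z)=\mathbb E\big[\operatorname{Var}(h(z)\mid x,y)\big]+\operatorname{Var}H(x,y).\tag{14}$$

Given $x$ and $y$ with $x_i\neq y_i$, the bit $z_i$ is uniform and independent of the rest of $z$. Also, $\partial_ih(z)$ does not depend on $z_i$. Applying Theorem 1.5 to the mask therefore bounds the first term of (14) by

$$\frac14\sum_i\mathbb E\big[\mathbb 1(x_i\neq y_i)(\partial_ih(z))^2\big]=\frac12\sum_i\mathbb E\big[\mathbb 1(x_i\neq y_i,\,z_i=0)(\partial_ih(z))^2\big]\leqslant\frac12V_{\mathrm{Cr}(Q)}(h).$$

Write $H_y=H(\cdot,y)$. As $H$ is symmetric, Theorem 1.5 bounds the second term of (14) by $2\,\mathbb E_y[\operatorname{Var}_Q(H_y)]$. Bit $i$ is copied from $x$ with probability $1/2$, so

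$$\partial_iH_y(x)=\tfrac12\,\mathbb E[\partial_ih(z)\mid x,y].$$

Hence $\mathrm{Lip}(H_y)\leqslant\frac12\mathrm{Lip}(h)$. By Jensen's inequality,

$$\mathbb E_y[V_Q(H_y)]\leqslant\frac14\sum_i\mathbb E\big[\mathbb 1(x_i=0)(\partial_ih(z))^2\big]=\frac14V_{\mathrm{Cr}(Q)}(h).$$

The equality holds because replacing $x_i$ by $y_i$ leaves each expectation unchanged, by symmetry, and $z_i$ is an independent fair choice between the two.

Since $Q$ satisfies $(A,B)$, the second term of (14) is at most $\frac A2V_{\mathrm{Cr}(Q)}(h)+\frac B2\mathrm{Lip}(h)^2$. Adding the two bounds completes the proof. □

*Proof of Lemma 2.5.* The values of any $h$ lie in an interval of length $n\cdot\mathrm{Lip}(h)$, so every distribution satisfies $(1,n^2/4)$. By Lemma A.2, one application of $\Phi_f$ replaces $(A,B)$ by $((1+\gamma A)/2,\rho B)$. By induction, $Q=\Phi_f^\ell(P)$ satisfies $(\gamma^\ell,n^2\rho^\ell/4)$.

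Let $x,y\sim Q$ be independent. By antisymmetry, $f(x,y)$ has mean zero, so its variance equals $\mathbb P(f(x,y)\neq0)$. By monotonicity, $0\leqslant\partial_if(\cdot,y)\leqslant2$. This gives $\mathrm{Lip}(f(\cdot,y))\leqslant2$ and $\mathbb E_y[V_Q(f(\cdot,y))]\leqslant2I(Q)$. Using Theorem 1.5 and antisymmetry again,

$$\mathbb P(f(x,y)\neq0)\leqslant2\,\mathbb E_y\big[\operatorname{Var}_Q(f(\cdot,y))\big]\leqslant4\gamma^\ell I(Q)+2n^2\rho^\ell.$$

If instead $f(x,y)=0$ and $x\neq1^n$, then $x$ has a 0-bit, and correcting it turns the draw into a win. Therefore

$$\mathbb P\big(f(x,y)=0\text{ and }x\neq1^n\big)\leqslant I(Q).$$

Adding the last two bounds gives $1-Q(1^n)\leqslant5\gamma^\ell I(Q)+2n^2\rho^\ell$, as required. □
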